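# Exact Shapley Importance over Join Pipelines in Quadratic Time, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value can trace the errors of a model back to the source tuples of its data pipeline. For a $K$-nearest neighbor (KNN) model trained on a one-to-many join of $N$ source tuples, Karlaš et al. (2024) compute one exact Shapley value with $O(N^4)$ arithmetic operations per validation tuple. We show that the right exponent is two. With $V$ validation tuples, we compute one value in $\tilde O(VN^2)$ *bit* operations and all $N$ values in $O(VN^2)$ arithmetic operations. Up to logarithmic factors, the second bound extends to every pipeline with linear-size output and provenance of bounded treewidth. We then prove that these exponents are optimal under the Strong Exponential Time Hypothesis (SETH), for every fixed $K$ and every polynomial relation between $V$ and $N$. The lower bound holds for a single value, two labels and $O(\log N)$ dimension tuples, even when only an $O(\log N)$-bit residue of the answer is requested.

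## 1 Introduction

Repairing training data is manual work, so it pays to know which records to inspect first. The Shapley value ranks records by their average effect on model quality (Ghorbani & Zou, 2019). Its definition ranges over exponentially many subsets, but for KNN models it can be computed exactly and quickly (Jia et al., 2019; Wang et al., 2024; Lyu & Peng, 2026).

These fast algorithms need training examples that can be removed independently. A join breaks this independence, because deleting one row of a dimension table deletes every example built from it. Karlaš et al. (2024) showed that the problem remains polynomial, by compiling provenance into decision diagrams. Their most expensive case is the one-to-many join of two tables, which costs $O(N^4)$ operations for each pair of a source tuple and a validation tuple (their Corollary 4.1). This leaves a wide gap to the near-linear cost of pipelines that only map tuples. How much of the gap is inherent?

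**Contributions.** We answer this question for exact computation.

- We write the KNN utility as a linear function of prefix tallies. Over a join, their generating functions factor into very sparse polynomials. (section 3)
- We give quadratic algorithms for one value in the bit model and for all values in the arithmetic model. Both allow the join to be followed by forks. We extend the second to provenance of bounded treewidth. (section 4)
- We prove a matching lower bound under SETH in both models. (section 5)

Table 1: Cost of exact KNN Shapley values over a one-to-many join. In the column for prior work, the last two entries are derived from the first.

| Task | Karlaš et al. (2024) | This paper | Lower bound under SETH |
|---|---|---|---|
| One value, arithmetic operations | $O(VN^4)$ | $O(VN^2)$ | $(VN^2)^{1-o(1)}$ |
| One value, bit operations | $\tilde O(VN^5)$ | $\tilde O(VN^2)$ | $(VN^2)^{1-o(1)}$ |
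| All values, arithmetic operations | $O(VN^5)$ | $O(VN^2)$ | $(VN^2)^{1-o(1)}$ |

## 2 Problem: Exact Shapley Values over Pipelines

**Pipelines.** Let $A$ be a set of $N\ge2$ source tuples. A pipeline $f$ has $M$ possible output tuples. Each has a label in $\mathcal Y$ and a *provenance*, a Boolean function of $S\subseteq A$ that decides whether it belongs to $f(S)$.

In a *join pipeline*, $A$ consists of a dimension table $D$ and a fact table. Each fact has one parent in $D$. Each output belongs to one fact, and is present exactly when that fact and its parent are both in $S$. A fact may have any number of outputs, which covers filters and data augmentation after the join. The join is *plain* if every fact has exactly one output.

**KNN Utility.** There are $V$ validation tuples. Each validation tuple $v$ ranks the outputs by similarity, with ties broken independently of $S$. We treat the rankings as input. The *tally* of a set of outputs is its vector $\gamma\in\mathbb N^{\mathcal Y}$ of label counts. We put

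$$u_v(S)=h_v\big(\text{tally of the first }\min(K,|f(S)|)\text{ tuples of }f(S)\big),\qquad u=\frac1V\sum_v u_v,$$

where $h_v$ takes integer values of $O(\log N)$ bits. For *accuracy*, $h_v$ is 1 if the vote returns the label of $v$ and 0 otherwise, with tied votes resolved by a fixed order on labels. Any convention may be used when fewer than $K$ outputs are present. As in Karlaš et al. (2024), $K$ and $|\mathcal Y|$ are constants.

**Shapley Value.** Let $\varphi_i$ be the Shapley value of $i\in A$ for $u$. We work with the integer

$$\Phi_i:=N!\,V\varphi_i=\sum_v\ \sum_{S\subseteq A\setminus\{i\}}|S|!\,(N-1-|S|)!\,\big(u_v(S\cup\{i\})-u_v(S)\big).$$

**Problem 1.** Compute $\Phi_i$ for a given $i\in A$.

**Problem 2.** Compute $\Phi_i$ for all $i\in A$.

**Cost Models.** *Bit operations* are counted on a RAM with logarithmic cost. *Arithmetic operations* are counted on a word RAM with extra registers for unbounded integers. These registers can be loaded from words, added, subtracted, multiplied and output at unit cost, but not otherwise inspected. Counting algorithms such as that of Karlaš et al. fit this model once the Shapley weights are scaled by $N!$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $M$ and $V$.

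## 3 Generating Functions for Pipelines

In this section we fix a validation tuple $v$. Let $o_1,\dots,o_M$ be the outputs in its ranking, with labels $y_1,\dots,y_M$. For $0\le j\le M$, let $\gamma_j(S)$ be the tally of $f(S)\cap\{o_1,\dots,o_j\}$. The two lemmas below are proved in Appendix A.

### 3.1 The Utility Is Linear in Prefix Tallies

Let $R$ be the ring $\mathbb Z[z_y:y\in\mathcal Y]$ with all monomials of degree at least $K$ set to zero. The monomials $z^\gamma$ with $|\gamma|<K$ form a basis of constant size. If $r\in R$ has no constant term, then $1-r$ is a unit with inverse $1+r+\dots+r^{K-1}$.

**Lemma 3.1.** *There are linear maps $\psi_y:R\to\mathbb Z$ and coefficients $c_{y,j}\in\{-1,0,1\}$, computable in $O(M+1)$ operations, such that for all $S$,*

$$u_v(S)=h_v(0)+\sum_{y\in\mathcal Y}\psi_y\Big(\sum_{j=0}^M c_{y,j}\,z^{\gamma_j(S)}\Big).$$

Now let $S$ omit each source tuple independently with probability $q$. For a function $U$ of $S$, put

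$$\partial_iU=\mathbb E[U\mid i\in S]-\mathbb E[U\mid i\notin S].$$

This is a polynomial in $q$ of degree less than $N$. Since $\int_0^1(1-q)^\alpha q^{N-1-\alpha}dq=\alpha!(N-1-\alpha)!/N!$, the Shapley value of $i$ for $U$ is $\int_0^1\partial_iU\,dq$ (Owen, 1972). Define the $R$-linear map $\Lambda:R[q]\to R$ by

$$\Lambda(q^\alpha)=\frac{N!}{\alpha+1}\quad(\alpha<N),\qquad \Lambda(q^\alpha)=0\quad(\alpha\ge N). \tag{1}$$

Prefix and suffix products give these weights in $O(N)$ multiplications, or $\tilde O(N^2)$ bit operations. We have $\Phi_i=\sum_v\Lambda(\partial_iu_v)$. By Lemma 3.1, both problems therefore reduce to $V|\mathcal Y|$ instances of one task: given a ranking and $c_0,\dots,c_M\in\{-1,0,1\}$, compute $\Lambda(G_i)$, where

$$G_i:=\partial_i\sum_{j=0}^M c_j\,z^{\gamma_j(S)}. \tag{2}$$

### 3.2 Joins Give Sparse Factors

In a join pipeline, the *group* of $d\in D$ consists of $d$ and its facts. For a fact $t$, let $\tau_{t,j}$ be the tally of its outputs among $o_1,\dots,o_j$. Call $t$ *active* at $j$ if $\tau_{t,j}\ne0$. With products taken over the active facts of $d$, put

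$$H_{d,j}=\prod_t\big(q+(1-q)z^{\tau_{t,j}}\big),\qquad g_{d,j}=q+(1-q)H_{d,j}.$$

Different groups are independent, so $\mathbb E\,z^{\gamma_j(S)}=\prod_d g_{d,j}$. Conditioning on a tuple $i$ in group $d$ changes only the factor of $d$. Hence

$$G_i=\sum_{j=0}^M c_j\,g^{(i)}_{d,j}\prod_{d'\ne d}g_{d',j}, \tag{3}$$

where

$$g^{(i)}_{d,j}=\begin{cases}H_{d,j}-1,&i=d,\\ (1-q)(z^{\tau_{i,j}}-1)\prod_{t\ne i}\big(q+(1-q)z^{\tau_{t,j}}\big),&i\text{ an active fact},\\ 0,&\text{otherwise.}\end{cases}$$

For $g\in R[q]$, let $\|g\|$ be the sum of the absolute values of its integer coefficients. This norm is submultiplicative.

**Lemma 3.2.** *Suppose that $d$ has $n$ active facts at $j$.*

1. *The polynomials $g_{d,j}$ and $g^{(i)}_{d,j}$ have norm $N^{O(1)}$, and their exponents of $q$ lie in $\{0,1\}\cup\{n-K,\dots,n+1\}$.*
2. *The leading coefficient of $g_{d,j}$ is a unit of $R$.*
3. *In a sweep over $j$ with $O(N)$ setup and $O(1)$ operations per step, any of these polynomials for the current $j$ can be produced in $O(1)$ operations on integers of logarithmic length.*

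## 4 Shapley Values in Quadratic Time

We state the upper bounds with the idea behind each. The proofs are in Appendix A.

**One Value.** We evaluate Equation 3 by divide and conquer over the ranking. An interval of $L$ outputs can involve polynomials of degree $\Theta(N)$, so degrees need not shrink in the recursion. However, the interval meets at most $L$ groups, and each group has polynomial norm. The *coefficients* therefore shrink to $O(L\log N)$ bits.

**Theorem 4.1.** *For join pipelines, Problem 1 can be solved in $\tilde O(VN(N+M))$ bit operations.*

**All Values.** Consecutive products $\prod_d g_{d,j}$ differ in one sparse factor, which can be exchanged in linear time. All tuples of a group can then share the work done between two outputs of that group.

**Theorem 4.2.** *For join pipelines, Problem 2 can be solved in $O(VN(N+M))$ arithmetic operations.*

**Beyond One Join.** The *provenance graph* has vertex set $A$. Two tuples are adjacent if both occur in the provenance of some output. For a join pipeline this graph is a forest. If it has bounded treewidth, each provenance has a bounded number of variables, and we take it to be given as a truth table.

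**Theorem 4.3.** *For pipelines whose provenance graph has bounded treewidth, Problem 2 can be solved in $\tilde O(VN(N+M))$ arithmetic operations.*

This covers, for example, any fixed-length chain of one-to-many joins (images to patients to hospitals) followed by forks. The provenance need not be monotone.

**Corollary 4.1. (One-to-Many Joins)** *For a join pipeline with $M=O(N)$, one exact Shapley value takes $\tilde O(VN^2)$ bit operations, and all $N$ values take $O(VN^2)$ arithmetic operations.*

## 5 A Matching Lower Bound

SETH states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$ (Impagliazzo & Paturi, 2001).

**Theorem 5.1.** *Assume SETH, and fix $K\ge1$, $\nu\ge0$ and $\varepsilon>0$. There is a constant $c_0$ with the following property. Consider plain joins with*

- *two labels and the accuracy utility,*
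- *$V\le N^\nu$ and $|D|\le c_0\log N$, and*
- *rankings by Euclidean distance on at most $c_0\log N$ features in $\{0,\dots,N\}$.*

*No algorithm solves Problem 1 on all these instances in $O(N^{2+\nu-\varepsilon})$ bit operations, or in $O(N^{2+\nu-\varepsilon})$ arithmetic operations. In the bit model, the same holds for computing $\Phi_i\bmod\ell$ for a given prime $\ell\le N$.*

Thus a single value needs essentially quadratic time when $V=1$ and essentially cubic time when $V=N$. The length of the answer is not the obstacle.

**Outline of the Reduction.** For $K=1$, a group with $n$ active facts contributes the factor $q\,(1+(1-q)q^{n-1})$. A product of such factors counts subset sums of the numbers $n-1$. Moving down the ranking changes these numbers, so one ranking holds a long sequence of Subset Sum instances.

We split the variables of a formula into three parts. The position in the ranking encodes the first part, the subset encodes the second, and the validation tuple encodes the third. Two difficulties remain. First, the numbers can only grow along the ranking, so the target drifts, and the instances are all added together. We make each subset guess its position and cancel the drift, and we check the guess in a short low-order digit. Second, the Shapley value is an integral of a polynomial, whereas we need one coefficient. We move that coefficient to $q^{\ell-1}$ for a prime $\ell\in(N/2,N]$, where it is the only one that Equation 1 retains modulo $\ell$. The proof is in Appendix B.

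The logarithmic size of the dimension table in Theorem 5.1 cannot be reduced to $o(\log N)$:

**Proposition 5.1.** *For join pipelines, Problem 1 can be solved in $2^{O(|D|)}\cdot\tilde O(V(N+M))$ bit operations.*

## 6 Related Work

Exact KNN Shapley values were introduced by Jia et al. (2019), and Wang et al. (2024) treated weighted votes. Lyu & Peng (2026) compute all values in linear time after sorting, for fixed $K$ and a fixed number of weight levels. None of these works treats joins. Theorem 4.2 borrows from Lyu & Peng the device of summing shared tables first and removing a factor once. They trace the removal step to Mann & Shapley (1962).

In databases, Livshits et al. (2021) and Standke & Kimelfeld (2025) separate polynomial from #P-hard Shapley computation for conjunctive and aggregate queries. Abramovich et al. (2025) obtain all values from a gradient, in time $O(|T|N^2)$ for a decomposition tree $T$ on $N$ variables, a bound that is at least cubic. Theorem 4.3 uses the same gradient idea together with standard dynamic programming on tree decompositions. We know of no earlier quadratic algorithm, or superlinear lower bound for one validation tuple, for KNN Shapley values over one-to-many joins.

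Deng & Papadimitriou (1994) connected Shapley values to counting subset sums. Our encoding of formulas adapts the Subset Sum lower bound of Abboud et al. (2019). From it we take the digits that select one item of each type and the use of the convexity idea of Behrend (1946) to test consistency. Saleh & Seddighin (2022) extend that bound to instances under insertions and deletions. In our setting the weights only increase, and only one number aggregated over all instances is observed.

## 7 Conclusion and Outlook

Under SETH, one exact KNN Shapley value over a one-to-many join costs $(VN^2)^{1\pm o(1)}$ operations, and in the arithmetic model all values together cost no more. The upper bounds are unconditional. The lower bound concerns exact values and does not rule out faster approximation. The bit complexity of computing *all* values remains open: for $V=1$, our results place its exponent between 2 and 3.

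## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.1

Define linear maps $\lambda_y:R\to\mathbb Z$ by $\lambda_y(z^\gamma)=h_v(\gamma+\mathbf 1_y)-h_v(\gamma)$ for $|\gamma|<K$, where $\mathbf 1_y$ is a unit vector. Put $\psi_y(r)=\lambda_y\big(r(1-z_y)^{-1}\big)$, and consider

$$\psi_{y_j}\big(z^{\gamma_{j-1}(S)}-z^{\gamma_j(S)}\big).$$

If $o_j\notin f(S)$, this is zero. Otherwise it equals $\lambda_{y_j}(z^{\gamma_{j-1}(S)})$. That value is $h_v(\gamma_j(S))-h_v(\gamma_{j-1}(S))$ when $o_j$ is among the first $K$ tuples of $f(S)$, and zero when it is not. The sum over $j=1,\dots,M$ therefore telescopes to $u_v(S)-h_v(0)$. Collecting terms gives the lemma with

$$c_{y,j}=\mathbb 1\{j<M,\ y_{j+1}=y\}-\mathbb 1\{j>0,\ y_j=y\}.\qquad\square$$

### A.2 Proof of Lemma 3.2

Write $\prod_t(1+xz^{\tau_{t,j}})=\sum_\alpha E_\alpha x^\alpha$, with the product over the active facts of $d$. Any product of $K$ of the monomials $z^{\tau_{t,j}}$ vanishes, so

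$$H_{d,j}=\sum_{\alpha=0}^{\min(n,K-1)}E_\alpha\,(1-q)^\alpha q^{n-\alpha},\qquad \|E_\alpha\|\le\binom n\alpha .$$

The same expansion, with $n-1$ in place of $n$, holds for the product that omits one fact. Part 1 follows.

If $n=0$, then $g_{d,j}=1$. Otherwise its leading term is $-q^{n+1}\prod_t(1-z^{\tau_{t,j}})$. This gives part 2, and the geometric series inverts this coefficient in $O(1)$ operations.

For part 3, maintain the tallies $\tau_{t,j}$ and, for each group, $n$ and $E_0,\dots,E_{K-1}$. The factor $1+xz^\tau$ has inverse $\sum_{\alpha<K}(-xz^\tau)^\alpha$, so it can be inserted or removed in $O(1)$ operations. A step of the sweep inserts or replaces one factor, and producing $g^{(i)}_{d,j}$ needs at most one removal. $\square$

### A.3 Proof of Theorem 4.1

Let $i$ lie in group $d^*$. If this group has no outputs, then $G_i=0$, so assume it has one. Put $b_{d^*,j}=g^{(i)}_{d^*,j}$, and $b_{d,j}=g_{d,j}$ for $d\ne d^*$. Then $b_{d,j}=b_{d,j-1}$ unless $o_j$ belongs to group $d$. One sweep computes these $|D|+M$ polynomials, and binary search retrieves any $b_{d,j}$.

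**Recursion.** For an interval $I\subseteq\{0,\dots,M\}$, let $D(I)$ be the set of groups of the outputs $o_j$ with $j\in I\setminus\{0\}$. Put

$$F_I=\sum_{j\in I}c_j\prod_{d\in D(I)}b_{d,j}.$$

Groups without outputs have factor 1, so $G_i=F_{\{0,\dots,M\}}$ by Equation 3. Singletons are immediate. Split a longer $I$ into a left half $I'$ and a right half $I''$, and let $j_0=\max I'$. If $d\notin D(I')$, then $b_{d,j}=b_{d,j_0}$ for all $j\in I'$. The same holds with $I''$ in place of $I'$. Therefore

$$F_I=F_{I'}\prod_{d\in D(I)\setminus D(I')}b_{d,j_0}+F_{I''}\prod_{d\in D(I)\setminus D(I'')}b_{d,j_0}. \tag{4}$$

**Complexity.** The degree of $b_{d,j}$ is at most the size of group $d$, so every product over distinct groups has degree at most $N$. By Lemma 3.2, a product of $r\ge1$ factors has coefficients of $O(r\log N)$ bits. Since $|D(I)|\le|I|$, the coefficients of $F_I$ have $O(|I|\log N)$ bits.

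Two polynomials of degree at most $N$ with $L$-bit coefficients can be multiplied in $\tilde O(NL)$ bit operations, by packing them into integers (Schönhage & Strassen, 1971). A balanced product tree thus multiplies $r$ factors in $\tilde O(Nr)$ bit operations. Equation 4 costs $\tilde O(N|I|)$, and the whole recursion costs $\tilde O(NM)$. Applying $\Lambda$ takes $O(N)$ operations on integers of $\tilde O(N+M)$ bits. Summing over the $V|\mathcal Y|$ instances of Equation 2 gives the theorem. $\square$

### A.4 Proof of Theorem 4.2

By Lemma 3.2, $g_{d,j}$ has $O(1)$ terms at known positions and a unit leading coefficient. Hence multiplication and exact long division of a polynomial of degree $O(N)$ by $g_{d,j}$ take $O(N)$ arithmetic operations, and the quotient is unique.

**First Sweep.** Let $P_j=\prod_dg_{d,j}$. Then $P_0=1$ and $P_j=(P_{j-1}/g_{d,j-1})\,g_{d,j}$, where $d$ is the group of $o_j$. Compute and store all sums $Q_j=\sum_{j'\le j}c_{j'}P_{j'}$, with $Q_{-1}=0$. This takes $O(N(M+1))$ operations.

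**Second Sweep.** For each group $d$, cut $\{0,\dots,M\}$ just before every $j$ such that $o_j$ belongs to $d$. Call the resulting intervals the *epochs* of $d$. There are $|D|+M$ epochs in total. The polynomials $g_{d,j}$ and $g^{(i)}_{d,j}$ do not change within an epoch $I=[j_1,j_2]$ of $d$. Thus

$$W_{d,I}:=\frac{Q_{j_2}-Q_{j_1-1}}{g_{d,j_1}}=\sum_{j\in I}c_j\prod_{d'\ne d}g_{d',j}.$$

For every $i$ in group $d$, Equation 3 now gives

$$\Lambda(G_i)=\sum_{\text{epochs }I\text{ of }d}\ \sum_\alpha\big([q^\alpha]\,g^{(i)}_{d,j_1}\big)\,\Lambda(q^\alpha W_{d,I}).$$

By Lemma 3.2, $\alpha$ ranges over at most $K+4$ values that do not depend on $i$. Process each epoch when the sweep reaches $j_1$. Computing $W_{d,I}$ and the values $\Lambda(q^\alpha W_{d,I})$ costs $O(N)$. Updating the sum of each $i$ in the group costs $O(1)$. The total over all epochs is $O(N(N+M))$. $\square$

### A.5 Proof of Theorem 4.3

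We use three known results.

- For fixed $w$, a graph on $N$ vertices of treewidth at most $w$ has a rooted binary tree decomposition with $O(N)$ nodes, depth $O(\log N)$ and width at most $3w+2$. It can be found in linear time (Bodlaender, 1996; Bodlaender & Hagerup, 1998).
- A division-free straight-line program of length $L$ can be converted in linear time into one of length $O(L)$ that computes all first partial derivatives of its output (Baur & Strassen, 1983).
- Polynomials of degree less than $N$ over any ring can be multiplied in $\tilde O(N)$ ring operations (Cantor & Kaltofen, 1991).

Take such a decomposition of the provenance graph. Assign each source tuple to the highest node whose bag contains it. The variables of an output form a clique, so they all lie in the bag of the deepest of their assigned nodes. Assign the output to that node, or to the root if it has no variables.

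Let tuple $i$ be present with an indeterminate probability $p_i$, and fix $j$. For a node $x$ and a 0/1 assignment $\beta$ to its bag, let $\omega_x(\beta)$ be the product of the following factors:

- $p_i$ if $\beta_i=1$, and $1-p_i$ otherwise, for each source tuple $i$ assigned to $x$;
- $z_{y_{j'}}$ for each output $o_{j'}$ with $j'\le j$ that is assigned to $x$ and present under $\beta$.

Define

$$T_x(\beta)=\omega_x(\beta)\prod_{x'\text{ child of }x}\ \sum_{\beta'}T_{x'}(\beta'),$$

where $\beta'$ ranges over the assignments to the bag of $x'$ that agree with $\beta$ on shared tuples. Compatible assignments to all bags correspond bijectively to subsets of $A$. Hence $\sum_\beta T_{\rm root}(\beta)=\mathbb E\,z^{\gamma_j(S)}$.

Passing from $j-1$ to $j$ multiplies some entries of one table $\omega_x$ by $z_{y_j}$. Only the $O(\log N)$ tables on the path from $x$ to the root need to be recomputed. We obtain a straight-line program over $R$ of length $O(N+M\log N)$ for the multilinear polynomial

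$$\Xi(p_1,\dots,p_N)=\sum_jc_j\,\mathbb E\,z^{\gamma_j(S)}.$$

By multilinearity, $\partial\Xi/\partial p_i$ at $p_1=\dots=p_N=1-q$ equals $G_i$. Run the program for all partial derivatives in $R[q]/(q^N)$. The truncation loses nothing, because $\deg G_i<N$. Each instruction costs $\tilde O(N)$, and applying $\Lambda$ to all results costs $O(N^2)$. $\square$

### A.6 Proof of Proposition 5.1

Each term of Equation 3 is a product of $|D|$ polynomials with at most $K+4$ terms each. Direct expansion gives $G_i$ in $2^{O(|D|)}\tilde O(N+M)$ bit operations, with coefficients of $\tilde O(|D|)$ bits. Add the $N$ fractions $[q^\alpha]G_i/(\alpha+1)$ in a balanced tree, without reducing them. Each level holds $\tilde O(N|D|)$ bits and is processed in near-linear time. The final denominator is $N!$, and the final numerator is $\Lambda(G_i)$. $\square$

## B Proof of Theorem 5.1

### B.1 From Formulas to Growing Subset Sums

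Let $\Psi$ be a $k$-CNF formula with $m$ clauses on variables $X_1\sqcup X_2\sqcup X_3$, where $|X_1|=|X_2|=a$ and $|X_3|=b$. Let $\#\Psi$ be its number of satisfying assignments. We identify assignments to $X_1$ with integers $r\in\{0,\dots,2^a-1\}$. For an assignment $v$ to $X_3$ and a clause $C$, put $\chi_C(v)=1$ if $v$ satisfies no literal of $C$, and $\chi_C(v)=0$ otherwise.

**Lemma B.1.** *Fix $k$, $c$ and $\delta>0$. There is an integer $\kappa\ge1$ such that the following holds whenever $m\le ca$ and $a$ is a positive multiple of $\kappa$. In time $2^a\,\mathrm{poly}(a+b)$ one can construct*

- *a set $\mathcal I$ of $O(a)$ items,*
- *positive integers $\mu$, $\sigma$, $T$, and $w_e$ for $e\in\mathcal I$, and*
- *a bit $\eta_{e,r}$ and a set of clauses $\mathcal C_{e,r}$ for every $e$ and $r$,*

*such that, with*

$$\pi_e(r,v)=\eta_{e,r}+\sum_{C\in\mathcal C_{e,r}}\chi_C(v),\qquad W_e(r,v)=w_e+\sigma r+\mu\,\pi_e(r,v),$$

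1. *$\sigma\ge\mu(m+1)$, and $\sigma2^a$, $T$ and all $w_e$ are at most $2^{(1+\delta)a}\,\mathrm{poly}(a)$;*
2. *exactly $\#\Psi$ triples $(r,v,\mathcal S)$ with $\mathcal S\subseteq\mathcal I$ satisfy*

$$\sigma r+\sum_{e\in\mathcal S}W_e(r,v)=T. \tag{5}$$

*Proof.* Put $\bar J=1+k(c\kappa+1)$, and choose $\kappa$ so large that $\log_2(2\bar J)\le\delta\kappa$. Let $U=2^\kappa$ and $s=a/\kappa$. Split each of $X_1$ and $X_2$ into blocks $0,\dots,s-1$ of $\kappa$ variables. An assignment to a block is a number in $\{0,\dots,U-1\}$, and we write $r=\sum_jr_jU^j$.

Partition the clauses into bundles $0,\dots,s-1$ of at most $c\kappa+1$ clauses each. Let $J_j$ consist of $j$ and the indices of all blocks of $X_2$ that meet a clause of bundle $j$. Then $|J_j|\le\bar J$.

**Items.** An item $e$ of *type* $j$ consists of a guess $\xi_e$ for $r_j$ and a value $x_{e,i}$ for each block $i\in J_j$ of $X_2$. We include all such items, so $s\le|\mathcal I|\le sU^{\bar J+1}=O(a)$. Put $\eta_{e,r}=\mathbb 1\{\xi_e\ne r_j\}$. Let $\mathcal C_{e,r}$ contain the clauses of bundle $j$ in which no literal is satisfied by $r$ or by the values $x_{e,i}$. Thus $\pi_e(r,v)=0$ exactly when the guess is right and $r$, $(x_{e,i})_i$ and $v$ together satisfy bundle $j$.

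**Consistency.** Let $\Delta_i=|\{j:i\in J_j\}|\ge1$. For $i\in J_j$, put $\beta_{ij}=1$ if $i\ne j$, and put $\beta_{jj}=1-\Delta_j$. Define place values $\Pi_0=1$ and $\Pi_{i+1}=\Delta_iU\,\Pi_i$. For $e$ of type $j$, put

$$\theta_e=\sum_{i\in J_j}\beta_{ij}\big(\Pi_i\,x_{e,i}+\Pi_s\,x_{e,i}^2\big).$$

Choose one item $e_j$ of each type, and abbreviate $x_{ji}=x_{e_j,i}$. We claim that

$$\sum_j\theta_{e_j}=0\iff x_{ji}=x_{ii}\ \text{ whenever } i\in J_j. \tag{6}$$

The sum equals $\sum_{i<s}\Pi_iL_i+\Pi_sL_s$, where

$$L_i=\sum_{j:\,i\in J_j}(x_{ji}-x_{ii})\quad(i<s),\qquad L_s=\sum_{i<s}\ \sum_{j:\,i\in J_j}(x_{ji}^2-x_{ii}^2).$$

This proves the implication from right to left. Conversely, suppose that the sum is zero. Since $|L_i|<\Delta_iU$ for $i<s$, reducing successively modulo $\Pi_1,\dots,\Pi_s$ gives $L_0=\dots=L_{s-1}=0$. Then $L_s=0$ too, and

$$\sum_{i<s}\ \sum_{j:\,i\in J_j}(x_{ji}-x_{ii})^2=L_s-2\sum_{i<s}x_{ii}L_i=0.$$

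This proves the claim.

**Weights.** Put $\Gamma=|\mathcal I|+1$, $\mu=\Gamma^22^s$ and $\sigma=\mu\Gamma(m+1)$. For $e$ of type $j$, let $\theta'_e=\theta_e-(s+1)U^j\xi_e$. With $\Omega=\max_e|\theta'_e|$, define

$$w_e=1+\Gamma2^j+\sigma(\Omega+\theta'_e),\qquad T=s+\Gamma(2^s-1)+\sigma s\Omega .$$

Since $\sum_i\Delta_i\le s\bar J$, the AM–GM inequality gives $\Pi_s\le2^a\bar J^s$. Hence $\Omega\le2^a\bar J^s\,\mathrm{poly}(a)$. Also $\sigma\le2^s\,\mathrm{poly}(a)$. Part 1 follows from $(2\bar J)^s\le2^{\delta a}$.

**Solutions.** Modulo $\sigma$, the left side of Equation 5 is

$$|\mathcal S|+\Gamma\sum_{e\in\mathcal S}2^{\mathrm{type}(e)}+\mu\sum_{e\in\mathcal S}\pi_e(r,v).$$

The three digits here are nonnegative and less than $\Gamma$, $\Gamma2^s$ and $\Gamma(m+1)$ respectively, so no carries occur. Equation 5 therefore holds modulo $\sigma$ exactly when

$$|\mathcal S|=s,\qquad\sum_{e\in\mathcal S}2^{\mathrm{type}(e)}=2^s-1,\qquad\pi_e(r,v)=0\ \text{ for all }e\in\mathcal S.$$

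The first two conditions say that $\mathcal S$ has one item of each type. Indeed, if two of the $s$ powers were equal, repeated merging would write $2^s-1$ as a sum of fewer than $s$ distinct powers of two.

Under all three conditions every guess is right, so $\sum_jU^j\xi_{e_j}=r$. The terms $-\sigma(s+1)U^j\xi_{e_j}$ then cancel the $s+1$ copies of $\sigma r$, and Equation 5 reduces to $\sum_j\theta_{e_j}=0$. By (6), this says that the items agree with a single assignment to $X_2$. The third condition says that this assignment, with $r$ and $v$, satisfies $\Psi$. Conversely, each satisfying assignment determines exactly one such triple. $\square$

### B.2 From Growing Subset Sums to a Join

Put $B=K+|\mathcal I|+1$, and let $p\ge0$ be a padding parameter. The dimension table is $\mathcal I\cup\{\star\}$, and the queried tuple is $\star$.

Features lie in $\mathbb Z\times\mathbb Z^m$, with one coordinate for each clause in the second component. For every assignment $v$ to $X_3$ there is a validation tuple at $(0,\chi(v))$ with label 1. If distinct validation points are desired, append $v$ as $b$ further coordinates that are zero on all facts. This changes no ranking.

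**Facts.** Each fact has one output, at the position stated below. There are three kinds of facts: *anchors*, *probes* and *fillers*.

- At $(0,\mathbf 0)$, place $K-1$ anchors with parent $\star$.
- At $(1,\mathbf 0)$, place $p$ fillers with parent $\star$, and $1+Bw_e$ fillers with parent $e$ for each $e\in\mathcal I$.
- For each *round* $r\in\{0,\dots,2^a-1\}$, put $\rho=3r+3$ and add $B\sigma$ facts to every group:
  - Group $\star$ receives one probe at $(\rho,\mathbf 0)$ and $B\sigma-1$ fillers at $(\rho+1,\mathbf 0)$.
  - Group $e$ receives $B\mu\,\eta_{e,r}$ fillers at $(\rho-1,\mathbf 0)$, and $B\mu$ fillers at $(\rho,\mathbf 1_C)$ for each $C\in\mathcal C_{e,r}$. Its remaining facts are fillers at $(\rho+1,\mathbf 0)$. Their number is nonnegative because $\sigma\ge\mu(m+1)$.

The number of source tuples is $N=N_0+p$, where $N_0$ does not depend on $p$ and

$$4\cdot2^a\le N_0\le2^{(1+\delta)a}\,\mathrm{poly}(a).$$

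In particular, all features lie in $\{0,\dots,N\}$.

**Rankings.** Subtract $\|\chi(v)\|_2^2$ from all squared distances to the validation tuple $v$. A point $(x,\mathbf 0)$ then has value $x^2$, and $(\rho,\mathbf 1_C)$ has value $\rho^2+1-2\chi_C(v)$. So the anchors come first, then the fillers at $(1,\mathbf 0)$, and then the rounds in order. No fact ties with a probe. A filler at $(\rho,\mathbf 1_C)$ precedes the probe of its round exactly when $\chi_C(v)=1$. Apart from the anchors, the number of facts ahead of probe $r$ is therefore

$$p+B\sigma r\ \text{ in group }\star,\qquad 1+B\,W_e(r,v)\ \text{ in group }e. \tag{7}$$

**Labels.** All fillers have label 0. For $\zeta\in\{0,1\}^K$, give the anchors the labels $\zeta_1,\dots,\zeta_{K-1}$ and give every probe the label $\zeta_K$. This defines $2^K$ instances, with utilities $u^\zeta_v$ and scaled Shapley values $\Phi^\zeta_\star$. Put

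$$u^*_v=\sum_\zeta(-1)^{K-|\zeta|}u_v^\zeta .$$

Fix $S$. If its nearest neighbors miss an anchor or include no probe, then $u_v^\zeta(S)$ does not depend on some coordinate of $\zeta$, and $u^*_v(S)=0$. Otherwise the neighbors are exactly the $K-1$ anchors and one probe. Let $k_0\in\{1,\dots,K\}$ be the least number of the $K$ votes with which label 1 wins. In this case

$$u^*_v(S)=\sum_{\alpha=k_0}^K(-1)^{K-\alpha}\binom K\alpha=(-1)^{K-k_0}\binom{K-1}{K-k_0}=:\Theta\ne0 .$$

**Lemma B.2.** *In $G:=\sum_v\partial_\star u^*_v$, the coefficient of $q^{\,p+|\mathcal I|+BT}$ is $\Theta\cdot\#\Psi$.*

*Proof.* If $\star\notin S$, no probe is output, so $u^*_v(S)=0$. Given $\star\in S$, the neighbors are the anchors and probe $r$ exactly when these $K$ facts are present and no other output ahead of the probe is present. These events are disjoint for different $r$. A group $e$ with $n$ facts ahead of the probe outputs none of them with probability $q+(1-q)q^n$. By (7),

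$$\begin{aligned}G&=\Theta\sum_{v,r}(1-q)^Kq^{\,p+B\sigma r}\prod_{e\in\mathcal I}\Big(q+(1-q)q^{1+BW_e(r,v)}\Big)\\&=\Theta\,q^{\,p+|\mathcal I|}\sum_{v,r}\ \sum_{\mathcal S\subseteq\mathcal I}(1-q)^{K+|\mathcal S|}\,q^{B\left(\sigma r+\sum_{e\in\mathcal S}W_e(r,v)\right)}.\end{aligned}$$

Since $K+|\mathcal S|<B$, only the constant term of $(1-q)^{K+|\mathcal S|}$ contributes to exponents in the last double sum that are divisible by $B$. The coefficient of $q^{BT}$ in that sum thus counts the solutions of Equation 5. Lemma B.1 completes the proof. $\square$

### B.3 Reading One Coefficient from the Shapley Value

Put $T'=|\mathcal I|+BT+1$. If $T'>N_0$, then Lemma B.2 and $\deg G<N$ show that $\#\Psi=0$. Assume now that $T'\le N_0$.

Take a prime $\ell\in(N_0,2N_0]$ and set $p=\ell-T'$. Then $\ell\le N<2\ell$, and Lemma B.2 describes the coefficient of $q^{\ell-1}$. For $\alpha<N$, the integer $N!/(\alpha+1)$ is divisible by $\ell$ exactly when $\alpha+1\ne\ell$. Hence

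$$\sum_\zeta(-1)^{K-|\zeta|}\,\Phi^\zeta_\star=\Lambda(G)\equiv\Theta\cdot\frac{N!}{\ell}\cdot\#\Psi\pmod\ell .$$

For large $a$ we have $\ell>|\Theta|$. The $2^K$ residues $\Phi^\zeta_\star\bmod\ell$ then decide whether $\ell$ divides $\#\Psi$.

Since $\#\Psi\le2^{2a+b}$, it is zero exactly when each of $2a+b+1$ distinct primes divides it. If $b=O(a)$ and $a$ is large, the prime number theorem provides that many primes in $(N_0,2N_0]$, and a sieve finds them in time $\tilde O(N_0)$. Thus $O(a)$ residues, from instances with $N<4N_0$, decide whether $\Psi$ is satisfiable.

### B.4 Choice of Parameters

We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/(2(2+\nu))$. By SETH, there is a $k$ for which $k$-SAT has no $O(2^{(1-\delta/3)n})$ algorithm.

The sparsification lemma (Impagliazzo et al., 2001) gives a constant $c'$ with the following property. Every $k$-CNF on $n$ variables can be rewritten, in time $2^{\delta n/2}\,\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n/2}$ $k$-CNFs on the same variables, each with at most $c'n$ clauses.

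Take $\kappa$ from Lemma B.1 with $c=c'(2+\nu)$, and put

$$a=\kappa\Big\lceil\frac{n}{\kappa(2+\nu)}\Big\rceil,\qquad b=\max(0,\,n-2a).$$

Add unused variables if $2a>n$. Each sparse formula then has $m\le ca$ and $b\le\nu a$. The instances built from it have $V=2^b\le N^\nu$. They have $O(a)=O(\log N)$ dimension tuples and features, which determines $c_0$.

Suppose that one of the algorithms excluded by the theorem exists. In the arithmetic model, we run it with all unbounded registers reduced modulo $\ell$. This is valid because they are only added, subtracted and multiplied. In every case we obtain $\Phi^\zeta_\star\bmod\ell$ in $\tilde O(N^{2+\nu-\varepsilon})$ bit operations. Building an instance and its rankings costs $\tilde O(N^{1+\nu})$, which is within the same bound.

Since $2+\nu-\varepsilon=(1-2\delta)(2+\nu)$ and $N\le2^{(1+\delta)n/(2+\nu)}\,\mathrm{poly}(n)$, each sparse formula is decided in time

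$$2^{(1+\delta)(1-2\delta)n}\,\mathrm{poly}(n)\le2^{(1-\delta)n}\,\mathrm{poly}(n).$$

The original formula is therefore decided in time $2^{(1-\delta/2)n}\,\mathrm{poly}(n)$, which contradicts the choice of $k$. $\square$
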